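# A SHORT PROOF OF THE MINIMAX RATE FOR NORMALLY PERTURBED DIFFUSION MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diffusion model trained on normally perturbed manifold data, and followed by a projection, attains the minimax rate under $\gamma$-Hölder integral probability metrics up to logarithmic factors (Anonymous, 2026). The existing proof builds two different score networks, one of which emulates Newton's method inside a quadrature rule. We give a short proof of the same theorem, for the same estimator and under the same assumptions, with both known and estimated geometry. On every cell whose side is the larger of the perturbation scale and the diffusion scale, the diffused density and its gradient are close to a polynomially bounded holomorphic function. Taylor polynomials and one division then give the score network at all times. The argument also reduces the required depth from $O(\log^4 n)$ to $O(\log^2 n)$ and needs only polynomially large weights.

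## 1 INTRODUCTION

Generative models are often trained on data that occupy a $d$-dimensional submanifold of $\mathbb R^D$. Diffusion models adapt to this structure, in the sense that their convergence exponents involve $d$ rather than $D$ (Oko et al., 2023; Tang & Yang, 2024; Azangulov et al., 2024). For an $\alpha$-smooth density on an unknown $\beta$-smooth manifold, the minimax rate under the $\gamma$-Hölder integral probability metric (IPM) is, up to logarithms,

$$n^{-1/2}+n^{-(\alpha+\gamma)/(2\alpha+d)}+n^{-\beta\gamma/d}$$

(Tang & Yang, 2023). Anonymous (2026), called the source paper below, shows that a diffusion model attains this rate for every $0<\gamma\le1$ if the data are first perturbed in the normal directions and the samples are projected afterwards.

Most of that proof concerns approximation of the score, which is written as a ratio of integrals over the manifold. The integrals are localized and the denominator is bounded below. Higher times are then treated with a two-level cover and a moment expansion. Small times are treated with a change of variables that depends on the network's input, so the network has to carry out matrix inverse square roots, Newton iterations and Gauss–Legendre quadrature. We ask: *can the geometry be dealt with once, before the diffusion starts, so that the network never has to compute it?*

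It can, because the perturbed data already have an ambient density, given by the change-of-variables formula in tubular coordinates. Replacing the chart, the frame and the intrinsic density in this formula by Taylor polynomials makes it holomorphic, at a small relative error. The diffused density is the convolution of this density with a Gaussian, and a convolution is holomorphic on the scale of its wider factor.

Our contributions are the following.

- We prove the score approximation theorem with one network construction for all times. The only operations it approximates are products and one reciprocal. No lower bound on the diffused density is needed.
- We pass from score error to the error of the projected estimator by a telescoping sum and the Cauchy–Schwarz inequality. Second moments replace the maximal couplings and pathwise tail bounds of the source paper.
- We deduce both statements of the source paper's main theorem (its Theorem 3.4) without using any of its lemmas. The outside results we need are stated in Appendix A.

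**Related Work** Normal perturbation with known geometry is studied by Liu et al. (2025) and Keegan & Ruthotto (2026). The source paper contains the only proof of Theorem 3.4 that we know. For isotropic diffusion on manifolds, Zhang et al. (2026) and Fu et al. (2026) construct networks that compute the nearest-point projection at small noise.

Several ingredients of our proof are borrowed. Fast ReLU approximation of holomorphic functions is due to E & Wang (2018) and Opschoor et al. (2022), building on Yarotsky (2017). The closest work in method is Gao & Jiao (2026). They use joint analyticity of the denoiser in space and noise scale, and our higher-time case is a variant of their idea. Their radii of analyticity shrink with the noise, and they treat small noise by a separate construction for densities on a cube. Placing a local surrogate under the Gaussian convolution, and approximating numerator and denominator separately, follows Oko et al. (2023) and Fu et al. (2024). Berenfeld et al. (2022) study normally perturbed densities in tubular coordinates. The main new step here is the holomorphic surrogate of Lemma B.3, which keeps the cells at the perturbation scale as the diffusion noise vanishes.

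Exchanging the true and learned scores one time block at a time comes from Oko et al. (2023) and Tang & Yang (2024). The oracle inequality is a standard least-squares argument, with the variance bound used in the source paper. The estimator, the cancellation of the perturbation by projection, and the treatment of the reconstructed manifold are the source paper's. We prove these steps again to keep the paper self-contained.

## 2 PRELIMINARIES

The dimensions $1\le d<D$ are fixed. For integer $s$, the $C^s$ norm bounds continuous derivatives through order $s$. Otherwise it is the usual Hölder norm. We write $|\cdot|$ for the Euclidean norm and $\ell=\log n$.

### 2.1 Geometry and target distribution

Fix $\beta\ge2$ and positive constants $R_0,\rho,c_0,c_0'$.

**Definition 2.1.** *A compact boundaryless $d$-dimensional submanifold $\mathcal M\subset\overline B(0,R_0)$ is* regular *if its reach is at least $\rho$ and every $y\in\mathcal M$ has a chart $G:B(0,c_0)\subset\mathbb R^d\to\mathcal M$ such that*

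$$G(0)=y,\qquad \|G\|_{C^\beta}\le 1/c_0,\qquad |G(z)-G(z')|\ge c_0|z-z'|,\qquad \mathcal M\cap B(y,c_0')\subset\operatorname{im}G .$$

This is the uniform atlas condition of the source paper, with the charts recentered.

**Assumption 2.2.** *The manifold $\mathcal M$ is regular and $p_*=f\,d\mathrm{vol}_{\mathcal M}$. The density $f$ is bounded away from zero, and the functions $f\circ G$ are uniformly bounded in $C^\alpha$ for some $0<\alpha\le\beta-1$.*

We write $\Pi_{\mathcal M}$ for nearest-point projection and $P_{N,\mathcal M}(y)$ for the orthogonal projector onto the normal space at $y$.

### 2.2 The Hölder metric

For $0<\gamma\le1$, let $d_\gamma(\mu,\nu)=\sup_g|\int g\,d\mu-\int g\,d\nu|$, where $g$ ranges over functions with $|g(x)-g(y)|\le|x-y|^\gamma$.

### 2.3 Perturbation and forward process

Let $Q_N(y)$, $y\in\mathcal M$, be orthogonal projectors of rank $D-d$. With $Z\sim p_*$ and an independent $\xi\sim\mathcal N(0,I_D)$, set

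$$X_0=Z+\eta Q_N(Z)\xi,\qquad dX_t=-b_tX_t\,dt+\sqrt{2b_t}\,dB_t .$$

At each fixed time, $X_t=m_tX_0+\sigma_t\xi'$, where $m_t=\exp(-\int_0^tb_s\,ds)$, $\sigma_t^2=1-m_t^2$, and $\xi'$ is a further independent standard Gaussian. Let $p_t$ be the density of $X_t$. Differentiating the Gaussian kernel gives the usual formula for the score (Vincent, 2011):

$$s_t(x):=\nabla\log p_t(x)=-\mathbb E[\xi'/\sigma_t\mid X_t=x]. \tag{1}$$

The scales are

$$h=n^{-1/(2\alpha+d)},\qquad \eta\asymp h,\qquad \tau=h^{2(\alpha+\gamma)/\gamma},\qquad T=C_T\ell .$$

The grid $\tau=t_0<\dots<t_K=T$ contains $h^2$ and $1$, and satisfies $t_{k+1}\le2t_k$ and $K=O(\ell)$. Put

$$I_k=[t_k,t_{k+1}],\qquad r_k=h\vee\sqrt{t_k\wedge1},\qquad \mathcal E_k(S)=\int_{I_k}\mathbb E|S(X_t,t)-s_t(X_t)|^2\,dt .$$

### 2.4 Score matching and sampling

The class $\Phi(L,W,R,B,V)$ consists of ReLU networks with at most $L$ layers, width at most $W$, at most $R$ nonzero parameters, parameters bounded by $B$, and output coordinates bounded by $V$. Given i.i.d. $Z_1,\dots,Z_n\sim p_*$, let $\widehat S_k$ be a measurable minimizer of $\sum_i\mathcal L_S(Z_i)$ over $\Phi_k=\Phi(L_k,W_k,R_k,B_k,V_k)$, where

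$$\mathcal L_S(z)=\int_{I_k}\frac t{t_k}\,\mathbb E\big[\,|S(X_t,t)+\xi'/\sigma_t|^2\,\big|\,Z=z\big]\,dt. \tag{2}$$

Set $\widehat S=\widehat S_k$ on $I_k$ and run

$$dY_u=b_{T-u}\{Y_u+2\widehat S(Y_u,T-u)\}\,du+\sqrt{2b_{T-u}}\,d\overline B_u,\qquad Y_0\sim\mathcal N(0,I_D). \tag{3}$$

Let $\mathcal M_{\rm out}$ be a regular manifold, either $\mathcal M$ itself or an estimate $\widehat{\mathcal M}$. Let $\mathsf R:\mathbb R^D\to\mathcal M_{\rm out}$ be a Borel map that equals $\Pi_{\mathcal M_{\rm out}}$ at distance less than $\rho/2$ from $\mathcal M_{\rm out}$. The training field and the estimator are

$$Q_N=P_{N,\mathcal M_{\rm out}}\circ\mathsf R,\qquad \widehat p=\text{the law of }\mathsf R(Y_{T-\tau})\text{ given the data}. \tag{4}$$

## 3 MAIN RESULTS

All statements are for sufficiently large $n$. We write $a\lesssim_{\log}a'$ if $a\le C\ell^Ca'$.

### 3.1 Assumptions

**Assumption 3.1.** *The maps $Q_N\circ G$ are uniformly bounded in $C^{\beta-1}$ on a ball of fixed radius about $0$, and $|Q_N(y)v|\le|v|/2$ for all $y\in\mathcal M$ and $v\in T_y\mathcal M$.*

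We call such a field *admissible*. Every field allowed by Assumption 3.1 of the source paper is admissible. So is the normal field of a regular manifold, because $P_{N,\mathcal M}\circ G=I-\nabla G(\nabla G^\top\nabla G)^{-1}\nabla G^\top$.

**Assumption 3.2.** *We have $0<b_-\le b_t\le b_+$, and $|\partial_t^jb_t|\le C_bA_b^j\,j!$ for all $t\ge0$ and $j\ge0$.*

For estimated geometry we use the reconstruction of the source paper. Let $\beta$ be an integer. Let $\mathfrak M_\beta$ be the class of compact boundaryless $d$-manifolds in $\overline B(0,R_0)$ with reach at least $\rho$ whose inverse tangent projections obey a fixed $C^\beta$ bound, as in Aamari & Levrard (2019). With these parametrizations as charts, its members are regular with common constants.

Let $\widetilde{\mathcal M}$ be the Aamari–Levrard support estimator, computed from an independent sample of size $n_{\rm geo}\asymp n$. Fix a sequence that is dense in $\mathfrak M_\beta$ for the Hausdorff distance $d_H$, and let $\widehat{\mathcal M}$ be its first member satisfying

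$$d_H(\widehat{\mathcal M},\widetilde{\mathcal M})\le\inf_{\mathcal M'\in\mathfrak M_\beta}d_H(\mathcal M',\widetilde{\mathcal M})+(\log n_{\rm geo}/n_{\rm geo})^{\beta/d}. \tag{5}$$

### 3.2 Score Approximation

**Theorem 3.3 (Score approximation).** *Let Assumptions 2.2, 3.1 and 3.2 hold, and let $V_k=C_V\sqrt\ell/\sigma_{t_k}$ with $C_V\ge2$. For every $k$ there is $\varphi_k\in\Phi(L_k,W_k,R_k,B_k,V_k)$ with*

$$L_k=O(\ell^2),\qquad B_k=n^{O(1)},\qquad W_k+R_k\lesssim_{\log}r_k^{-d},$$

*such that, uniformly over admissible fields,*

$$\mathcal E_k(\varphi_k)\lesssim_{\log}\begin{cases}h^{2\alpha},&t_{k+1}\le h^2,\\ n^{-2},&t_k\ge h^2.\end{cases}$$

Here $r_k^{-d}$ equals $n^{d/(2\alpha+d)}$ in the first case and $(t_k\wedge1)^{-d/2}$ in the second. The theorem therefore implies Theorem 3.3 of the source paper, which allows $L_k,\log B_k=O(\ell^4)$ and a higher-time error of order $n^{-1}$.

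### 3.3 Distribution Estimation

Keep $V_k$ as above. We allow any classes $\Phi_k$ such that

$$L_k+\log B_k\lesssim_{\log}1,\qquad W_k+R_k\lesssim_{\log}r_k^{-d},\qquad \inf_{S\in\Phi_k}\mathcal E_k(S)\lesssim_{\log}r_k^{-d}/n. \tag{6}$$

Since $h^{2\alpha}=h^{-d}/n$, Theorem 3.3 gives the last condition once the budgets are large enough to contain $\varphi_k$. In particular, the budgets of the source paper satisfy (6).

**Theorem 3.4 (Distribution recovery; Anonymous, 2026).** *Let Assumptions 2.2 and 3.2 and condition (6) hold. Fix $\gamma\in(0,1]$ and $C_T\ge1/(2b_-)$.*

1. *If $\mathcal M_{\rm out}=\mathcal M$, then*
$$\mathbb E\,d_\gamma(\widehat p,p_*)\lesssim_{\log}n^{-1/2}+n^{-(\alpha+\gamma)/(2\alpha+d)}.$$
2. *If $\beta\ge2$ is an integer, $\mathcal M\in\mathfrak M_\beta$ is connected, and $\mathcal M_{\rm out}=\widehat{\mathcal M}$, then*
$$\mathbb E\,d_\gamma(\widehat p,p_*)\lesssim_{\log}n^{-1/2}+n^{-(\alpha+\gamma)/(2\alpha+d)}+n^{-\beta\gamma/d}.$$

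We also recover the source paper's bound for an arbitrary regular reconstruction and real $\beta\ge2$. In that bound, (D.1) below, the last term is $\epsilon_M^\gamma$, where

$$\epsilon_M=\sup_{y\in\mathcal M}\operatorname{dist}(y,\mathcal M_{\rm out}).$$

## 4 DISCUSSION AND FUTURE WORK

The proof shows what the perturbation contributes. On a cell of side $h$, a Taylor polynomial locates the manifold to accuracy $h^\beta$. Moving a Gaussian profile of width $\eta\asymp h$ by this amount changes it by a relative error of about $h^{\beta-1}$. This is within the density error $h^\alpha$ precisely when $\alpha\le\beta-1$.

As in the source paper, $D$ is fixed, and the powers of $\log n$ depend on it. It would be interesting to combine the present argument with the dimension-explicit bounds of Azangulov et al. (2024) or Fu et al. (2026). The argument relies on $\eta\asymp h$ and says nothing about the unperturbed model.

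# APPENDIX

**Overview.** Section A states the outside results and introduces tubular coordinates. Section B proves Theorem 3.3. Sections C and D prove the two statements of Theorem 3.4. Three routine lemmas are proved in Section E.

## A CONVENTIONS AND STANDARD RESULTS

Constants $c,C$ may depend on the constants in the assumptions and on $\gamma,C_T,C_V$. They never depend on $n$, the block, the base point or the particular field. We use the following results.

**(F1) Inverse function theorem.** Let $\Psi$ be a $C^1$ map from a ball $B(0,a)\subset\mathbb R^D$ to $\mathbb R^D$, or a holomorphic map from such a ball in $\mathbb C^D$ to $\mathbb C^D$. Suppose $\|\nabla\Psi(0)^{-1}\|\le A$ and $\|\nabla\Psi-\nabla\Psi(0)\|\le1/(2A)$. Then $|u-u'|\le2A|\Psi(u)-\Psi(u')|$, and $\Psi$ has a $C^1$, respectively holomorphic, inverse on $B(\Psi(0),a/(2A))$.

**(F2) Reach** (Federer, 1959, Theorem 4.8). Let $\mathcal M$ have reach at least $\rho$, and let $y,y'\in\mathcal M$. Then $\Pi_{\mathcal M}(y+v)=y$ for every normal vector $v$ at $y$ with $|v|<\rho$. The map $\Pi_{\mathcal M}$ is 2-Lipschitz on the $\rho/2$-tube, and $|P_{N,\mathcal M}(y)(y'-y)|\le|y'-y|^2/(2\rho)$.

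**(F3) ReLU arithmetic** (Oko et al., 2023, Lemmas F.6 and F.7). Fix $A>0$. The product on $[-n^A,n^A]^2$ and the reciprocal on $[n^{-A},n^A]$ can be computed to accuracy $n^{-A}$ by networks with $\ell^{O(1)}$ parameters of size $n^{O(1)}$. Their depths are $O(\ell)$ and $O(\ell^2)$, respectively.

**(F4) Time reversal and Girsanov's theorem** (Haussmann & Pardoux, 1986; Karatzas & Shreve, 1991, Sections 3.5 and 5.3). The process $(X_{T-u})_{u\le T-\tau}$ is a weak solution of the equation in (3), with the true score in place of $\widehat S$. If two equations on a bounded time interval share their initial law and the diffusion coefficient $\sqrt{2b}$, and their drifts $v_0,v_1$ grow at most linearly, then their path laws satisfy $\mathrm{KL}(P_0\|P_1)=\mathbb E_{P_0}\int|v_0-v_1|^2/(4b)$.

**(F5) Support estimation** (Aamari & Levrard, 2019, Theorem 6; for $\beta=2$ see also the discussion following it). Let $\beta\ge2$ be an integer, let $\mathcal M\in\mathfrak M_\beta$ be connected, and let $f$ be bounded above and away from zero. With the tuning prescribed there, $\mathbb E\,d_H(\widetilde{\mathcal M},\mathcal M)\le C(\log n_{\rm geo}/n_{\rm geo})^{\beta/d}$.

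As in the source paper, (F5) is needed only for the second statement of Theorem 3.4.

**Lemma A.1 (Tubular coordinates).** *Let $\mathcal M$ be regular, $Q_N$ admissible, and $G$ the chart at $y\in\mathcal M$. There are a constant $a>0$ and $D\times(D-d)$ matrices $\mathsf N(z)$, $|z|<a$, with orthonormal columns, such that $\mathsf N\mathsf N^\top=Q_N\circ G$ and $\|\mathsf N\|_{C^{\beta-1}}\le C$. The map*

$$\Psi(z,w)=G(z)+\mathsf N(z)w$$

*is injective on $B(0,a)\subset\mathbb R^D$, and $\det\nabla\Psi\ge c$ there. Its inverse is defined on $B(y,c)$ and satisfies $\|\Psi^{-1}\|_{C^{\beta-1}}\le C$.*

Fix a constant $a_0\le1\wedge(\rho/8)$ that is sufficiently small in terms of $a$ and the chart constants, and let

$$E=\{|X_0-Z|\le a_0\}.$$

Then $\mathbb P(E^c)\le Ce^{-c/\eta^2}$, which is smaller than every fixed power of $1/n$.

## B PROOF OF THEOREM 3.3

Fix a block $I=I_k$ and write $\theta=t_k\wedge1$ and $r=r_k$. On $I$ we have $\sigma_t^2\asymp1-m_t\asymp\theta\ge n^{-C}$. Also $|I|\le C\ell\theta$.

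Since $|X_t-Z|\le Cr(1+|\xi|+|\xi'|)$, we can fix $C_0$ so that the tube

$$\mathcal T=\{x:\operatorname{dist}(x,\mathcal M)\le C_0r\sqrt\ell\}$$

satisfies $\mathbb P(X_t\notin\mathcal T)\le n^{-2}$ for $t\in I$. A bounded number of charts cover $\mathcal M$, so $Cr^{-d}$ balls of radius $r$ cover it. Hence $\mathcal T$ and its $Cr$-neighborhood have volume $\lesssim_{\log}r^{D-d}$.

We approximate the denominator and the numerator of the score together. Let $\phi(e)=(2\pi)^{-D/2}\exp(-e^\top e/2)$, which is an entire function of $e\in\mathbb C^D$, and put $\kappa_t(e)=(1,-\sqrt\theta\,e/\sigma_t)\,\phi(e)$. Then

$$F(x,t):=\big(p_t(x),\sqrt\theta\,\nabla p_t(x)\big)=\sigma_t^{-D}\,\mathbb E\,\kappa_t\Big(\frac{x-m_tX_0}{\sigma_t}\Big). \tag{B.1}$$

**Lemma B.1 (Complex times).** *There is $c_1\in(0,1)$ such that, for every $t^\circ\in I$, the functions $m_t$ and $\sigma_t$ extend holomorphically to $|t-t^\circ|<c_1\theta$, with $|m_t-m_{t^\circ}|\le C\theta$ and $|\sigma_t^2/\sigma_{t^\circ}^2-1|\le1/2$.*

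Set $\delta=n^{-1}$ if $t_k\ge h^2$. If $t_{k+1}\le h^2$, set $\delta=\ell^Ch^\alpha$ with $C$ sufficiently large.

**Proposition B.2 (Holomorphic approximation).** *For every $(x^\circ,t^\circ)\in\mathcal T\times I$ there is a holomorphic map $H$ on the polydisc*

$$\mathbb D=\{(x,t)\in\mathbb C^{D+1}:\|x-x^\circ\|_\infty<c_1r,\ |t-t^\circ|<c_1\theta\}$$

*such that $|H|\le n^C$ on $\mathbb D$, and $|H-F|\le\delta\,p_t(x)+n^{-3}$ at the real points of $\mathbb D$ with $t\in I$.*

Sections B.1 and B.2 prove the proposition, and Section B.3 deduces the theorem.

### B.1 Higher time regime: $t_k\ge h^2$

Here $r=\sqrt\theta$ and the Gaussian is the wider factor. Let $H$ be the right side of (B.1) with $\mathbf 1_E$ inserted in the expectation. At real points, $|H-F|\le C\theta^{-D/2}\mathbb P(E^c)\le n^{-3}$.

On $E$ we have $|X_0|\le C$. By Lemma B.1, for $(x,t)\in\mathbb D$ the argument of $\kappa_t$ is $\lambda(e+e')$, where

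$$\lambda=\frac{\sigma_{t^\circ}}{\sigma_t},\qquad e=\frac{x^\circ-m_{t^\circ}X_0}{\sigma_{t^\circ}}\in\mathbb R^D,\qquad |e'|\le C.$$

The bound $|\lambda^{-2}-1|\le1/2$ gives $\operatorname{Re}\lambda^2\ge2/3$ and $|\lambda|^2\le2$. Therefore

$$\operatorname{Re}\big[\lambda^2(e+e')^\top(e+e')\big]\ge\tfrac23|e|^2-C|e|-C.$$

The integrand is thus holomorphic and bounded by a constant on $\mathbb D$. It follows that $H$ is holomorphic and $|H|\le C\theta^{-D/2}\le n^C$. □

### B.2 Small time regime: $t_{k+1}\le h^2$

Here $r=h$ and the law of $X_0$ is the wider factor.

**Lemma B.3 (The perturbed density).** *Fix $C_1$, and let $\bar h=C_1h\sqrt\ell$ and $y\in\mathcal M$. The measure $\mathbb P(\{X_0\in\cdot\}\cap E)$ has a positive density $q$ on $B(y,\bar h)$. There is a holomorphic function $\tilde q$ on the complex ball with the same center and radius such that $|\tilde q|\le n^C$, and $|\tilde q/q-1|\lesssim_{\log}h^\alpha$ at real points.*

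*Proof.* Use the coordinates of Lemma A.1 at $y$. When $Z=G(z)$ with $|z|<a$, put $w=\eta\mathsf N(z)^\top\xi$, so that $X_0=\Psi(z,w)$ and $|w|=|X_0-Z|$. On this event the pair $(z,w)$ has density $v(z)\phi_\eta(w)$, where

$$v=(f\circ G)\sqrt{\det(\nabla G^\top\nabla G)},\qquad \phi_\eta(w)=(2\pi\eta^2)^{-(D-d)/2}e^{-w^\top w/(2\eta^2)} .$$

We have $v\ge c$, and $\|v\|_{C^\alpha}\le C$ because $\alpha\le\beta-1$.

If $E$ holds and $X_0\in B(y,\bar h)$, then $|Z-y|\le2a_0$ and $|w|\le a_0$. By the choice of $a_0$, the pair $(z,w)$ is then defined and lies in the ball where $\Psi$ is injective. Conversely, $(z,w)\in\Psi^{-1}(B(y,\bar h))$ implies $|w|\le C\bar h\le a_0$, so $E$ holds. The change-of-variables formula gives

$$q(x)=\frac{v(z)\,\phi_\eta(w)}{\det\nabla\Psi(u)},\qquad u=(z,w)=\Psi^{-1}(x). \tag{B.2}$$

Let $\tilde G,\tilde{\mathsf N},\tilde v$ be the Taylor polynomials of $G,\mathsf N,v$ at $0$, of degrees $\lceil\beta\rceil-1$, $\lceil\beta\rceil-2$ and $\lceil\alpha\rceil-1$. Put $\tilde\Psi(z,w)=\tilde G(z)+\tilde{\mathsf N}(z)w$. The frame has one derivative fewer than the chart, but it is multiplied by $w$. Taylor's theorem therefore gives, for small real $u=(z,w)$,

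$$|\tilde\Psi-\Psi|\le C|u|^\beta,\qquad \|\nabla\tilde\Psi-\nabla\Psi\|\le C|u|^{\beta-1},\qquad |\tilde v-v|\le C|u|^\alpha. \tag{B.3}$$

The polynomial $\tilde\Psi$ has bounded degree and coefficients, and it agrees with $\Psi$ to first order at $0$. By (F1) it has a Lipschitz holomorphic inverse on a complex ball of fixed radius about $y$. The real case of (F1) shows that this inverse maps real points to real points.

Define $\tilde q$ by formula (B.2), using $\tilde v$, $\tilde\Psi$ and $\tilde u=(\tilde z,\tilde w)=\tilde\Psi^{-1}(x)$. For complex $x$ with $|x-y|<\bar h$ we have $|\tilde u|\le C\bar h$, so the determinant stays away from zero. Thus $\tilde q$ is holomorphic and

$$|\tilde q|\le C\eta^{-D}\exp(C\bar h^2/\eta^2)\le n^C .$$

For real $x$, both $|u|$ and $|\tilde u|$ are at most $C\bar h$, and

$$|\tilde u-u|\le C|\tilde\Psi(\tilde u)-\tilde\Psi(u)|=C|\Psi(u)-\tilde\Psi(u)|\le C\bar h^\beta .$$

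We compare the three factors in (B.2), using (B.3) and the Lipschitz continuity of $\tilde v$ and $\nabla\tilde\Psi$:

$$\Big|\log\frac{\tilde v(\tilde z)}{v(z)}\Big|\le C\bar h^\alpha,\qquad \Big|\log\frac{\det\nabla\tilde\Psi(\tilde u)}{\det\nabla\Psi(u)}\Big|\le C\bar h^{\beta-1},\qquad \Big|\log\frac{\phi_\eta(\tilde w)}{\phi_\eta(w)}\Big|\le C\frac{\bar h^{\beta+1}}{\eta^2}.$$

Each bound is $\lesssim_{\log}h^\alpha$, since $\eta\asymp h$ and $\beta-1\ge\alpha$. □

We now prove Proposition B.2 in this regime. Choose $y\in\mathcal M$ with $|x^\circ-y|\le C_0h\sqrt\ell$, and let $\Lambda=C_2\sqrt\ell$. Restrict the expectation in (B.1) to the event $E\cap\{|x-m_tX_0|\le\sigma_t\Lambda\}$, and call the result $F^\flat$. For $C_2$ large, at real points,

$$|F-F^\flat|\le C\theta^{-D/2}\big(\mathbb P(E^c)+e^{-\Lambda^2/4}\big)\le n^{-3}.$$

On $\mathbb D$ we have $|m_t-1|\le Ch^2$ and $|\sigma_t|\le Ch$. We can therefore choose $C_1$ so that $|(x-\sigma_te)/m_t-y|<\bar h$ whenever $(x,t)\in\mathbb D$ and $|e|\le\Lambda$. Substituting $X_0=(x-\sigma_te)/m_t$ gives

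$$F^\flat(x,t)=m_t^{-D}\int_{e\in\mathbb R^D,\ |e|\le\Lambda}\kappa_t(e)\,q\Big(\frac{x-\sigma_te}{m_t}\Big)\,de .$$

Let $H$ be the same expression with $\tilde q$ in place of $q$. By Lemmas B.1 and B.3, it is holomorphic on $\mathbb D$ and bounded by $n^C$. On the domain of integration $|\kappa_t(e)|\le C\Lambda\phi(e)$, and the first coordinate of $F^\flat$ is at most $p_t(x)$. Hence, at real points,

$$|H-F^\flat|\le C\Lambda\,\sup|\tilde q/q-1|\;p_t(x)\le\delta\,p_t(x). \qquad\square$$

### B.3 The network

*Taylor polynomials.* Take a grid of spacing $c_1r/4$ in each space coordinate and $c_1\theta/4$ in time. Let $\{\chi_j\}$ be the associated partition of unity, in which each $\chi_j$ is a product of $D+1$ piecewise linear hat functions. Keep those $\chi_j$ whose support meets $\mathcal T\times I$. By the volume bound and $|I|\le C\ell\theta$, their number is $\lesssim_{\log}r^{-d}$.

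For each such $j$, apply Proposition B.2 at a point of $\operatorname{supp}\chi_j\cap(\mathcal T\times I)$ to obtain $H_j$. Let $\omega_j$ be the affine coordinates that rescale its polydisc to the unit polydisc. Then $\|\omega_j\|_\infty\le1/2$ on $\operatorname{supp}\chi_j$.

By Cauchy's estimate, the Taylor coefficients of $H_j$ in $\omega_j$ are at most $n^C$. Truncating at degree $J$ in each variable costs at most $Cn^C2^{-J}$ on $\operatorname{supp}\chi_j$, which is below $n^{-3}$ for some $J=O(\ell)$. Let $P_j$ be the real part of the truncation. Since $\sum_j\chi_j=1$ on $\mathcal T\times I$,

$$\Big|\sum_j\chi_jP_j(\omega_j)-F\Big|\le\delta p_t+2n^{-3}\qquad\text{on }\mathcal T\times I .$$

*Products.* Clipping the coordinates of $\omega_j$ to $[-1,1]$ does not change $\chi_jP_j(\omega_j)$. The sum is then a linear combination of $\lesssim_{\log}r^{-d}$ products, with coefficients at most $n^C$. Each product has $O(\ell)$ factors in $[-1,1]$, and each factor is computed exactly by $O(1)$ ReLU units with weights at most $n^C$.

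Multiply the factors one at a time using (F3), clipping to $[-1,1]$ after each step. The errors add, so each product is computed to accuracy $O(\ell n^{-A})$ at depth $O(\ell^2)$. For $A$ large we obtain a network $(\widehat F_0,\widehat F_1)$, with values in $\mathbb R\times\mathbb R^D$ and with the depth, size and weights stated in the theorem, such that

$$|(\widehat F_0,\widehat F_1)-F|\le\delta p_t+3n^{-3}\qquad\text{on }\mathcal T\times I. \tag{B.4}$$

*Division.* Let $\mathcal G_t=\{x\in\mathcal T:p_t(x)\ge n^{-2}\}$. Then

$$\mathbb P(X_t\notin\mathcal G_t)\le n^{-2}(1+\operatorname{vol}\mathcal T)\lesssim_{\log}n^{-2}.$$

Since $n^{-1}\le\delta\le1/8$, the error in (B.4) is at most $4\delta p_t\le p_t/2$ on $\mathcal G_t$. On this set, therefore, $n^{-2}/2\le\widehat F_0\le n^C$, $|\widehat F_1|\le n^C$, and

$$\Big|\frac{\widehat F_1}{\sqrt\theta\,\widehat F_0}-s_t\Big|\le\frac{\theta^{-1/2}|\widehat F_1-\sqrt\theta\,\nabla p_t|+|s_t|\,|\widehat F_0-p_t|}{\widehat F_0}\le8\delta\big(\theta^{-1/2}+|s_t|\big).$$

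One reciprocal and $D$ products from (F3) give a network $\bar\varphi$ with $|\bar\varphi-s_t|\le9\delta(\theta^{-1/2}+|s_t|)$ on $\mathcal G_t$. Set $\varphi_k=\operatorname{Clip}\bar\varphi$, where $\operatorname{Clip}$ is the projection onto $[-V_k,V_k]^D$. This network has the required budgets.

*Error.* Let $\|\cdot\|$ be the norm of $L^2(p_t)$. The squared distance to a cube is convex, so (1) and Jensen's inequality give

$$\|s_t\|^2\le\frac D{\sigma_t^2},\qquad \|\operatorname{Clip}s_t-s_t\|^2\le\frac D{\sigma_{t_k}^2}\,\mathbb E\big(|\xi_1'|-C_V\sqrt\ell\big)_+^2\le\frac{C}{n^2\theta}.$$

Because $\operatorname{Clip}$ is 1-Lipschitz,

$$\|\varphi_k-s_t\|\le\|(\bar\varphi-s_t)\mathbf 1_{\mathcal G_t}\|+2\sqrt D\,V_k\,\mathbb P(X_t\notin\mathcal G_t)^{1/2}+\|\operatorname{Clip}s_t-s_t\|\lesssim_{\log}\frac\delta{\sqrt\theta}.$$

Squaring and integrating over $I$ gives $\mathcal E_k(\varphi_k)\lesssim_{\log}\delta^2$, which proves Theorem 3.3. □

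## C PROOF OF THEOREM 3.4: FIRST STATEMENT

Throughout this section, $\mathcal M_{\rm out}$ is any fixed regular manifold such that $\epsilon_M\le\rho/8$ and the field in (4) is admissible. This includes $\mathcal M_{\rm out}=\mathcal M$, for which $\epsilon_M=0$.

### C.1 From score error to distribution error

Put $w_k=1\wedge(t_k\ell)^{\gamma/2}$.

**Proposition C.1.** *For every realization of the training sample,*

$$d_\gamma(\widehat p,p_*)\le\epsilon_M^\gamma+C\Big(m_T+w_0+\sum_{k<K}w_k\,\mathcal E_k(\widehat S)^{1/2}\Big).$$

*Proof.* The function $\widehat S$ is fixed, bounded and Lipschitz in $x$, so (3) defines a Markov process. Fix a test function $g$ for $d_\gamma$ with $g(0)=0$, and put $\psi=g\circ\mathsf R$. Then $|\psi|\le C$.

*Projection removes the perturbation.* Both $Z-\mathsf R(Z)$ and $X_0-Z$ are normal to $\mathcal M_{\rm out}$ at $\mathsf R(Z)$. On $E$ their sum has length at most $\rho/4$, so $\mathsf R(X_0)=\mathsf R(Z)$ by (F2). Use the Lipschitz bound in (F2) when $|x-X_0|<\rho/4$, and the boundedness of $\psi$ otherwise. This gives

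$$|\psi(x)-\psi(Z)|\le C(1\wedge|x-X_0|)^\gamma+C\mathbf 1_{E^c}\qquad\text{for all }x\in\mathbb R^D. \tag{C.1}$$

*The sampler moves little at small times.* Run the dynamics (3) from forward time $t_k$ down to $\tau$, starting at $X_{t_k}$ and using an independent Brownian motion. Call the endpoint $Y^k$. If $t_k\le1$, then $|\widehat S(\cdot,t)|\le C\sqrt{\ell/t}$ for $t\le t_k$. Since $\mathbb E|X_{t_k}|^2\le C$, Grönwall's inequality in $L^2$ gives

$$\|Y^k-X_{t_k}\|_{L^2}\le C\Big(t_k+\int_0^{t_k}\sqrt{\ell/t}\,dt+\sqrt{t_k}\Big)\le C\sqrt{t_k\ell}.$$

Also $\|X_{t_k}-X_0\|_{L^2}\le C\sqrt{t_k}$. By (C.1) and Jensen's inequality,

$$\|\psi(Y^k)-\psi(Z)\|_{L^2}\le Cw_k. \tag{C.2}$$

For $t_k>1$ the same bound holds because $w_k=1$.

*Telescoping.* Let $U_k(x)$ be the expectation of $\psi$ at the endpoint when the dynamics start from $x$ at forward time $t_k$. Thus $U_0=\psi$ and $\int g\,d\widehat p=\int U_K\,d\mathcal N(0,I_D)$. By convexity of relative entropy,

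$$\mathrm{KL}(p_T\|\mathcal N(0,I_D))\le\tfrac12\big\{m_T^2\,\mathbb E|X_0|^2+D(\sigma_T^2-1-\log\sigma_T^2)\big\}\le Cm_T^2.$$

Pinsker's inequality, (C.2) for $k=0$, and $|\psi(Z)-g(Z)|\le\epsilon_M^\gamma$ control the two ends of the sum:

$$\Big|\int g\,d\widehat p-\mathbb EU_K(X_T)\Big|\le Cm_T,\qquad |\mathbb EU_0(X_\tau)-\mathbb Eg(Z)|\le Cw_0+\epsilon_M^\gamma .$$

It remains to bound $\mathbb EU_k(X_{t_k})-\mathbb EU_{k+1}(X_{t_{k+1}})$. Let $X'$ be the state at forward time $t_k$ of the path that defines $Y^{k+1}$. Let $P$ and $P'$ be the laws of $(X_{t_{k+1}},X_{t_k})$ and $(X_{t_{k+1}},X')$, and put $\Delta(x,x')=U_k(x')-U_{k+1}(x)$. The quantity to be bounded is $\int\Delta\,dP$, while $\int\Delta\,dP'=0$ by the Markov property.

Each of $U_k(X_{t_k})$, $U_k(X')$ and $U_{k+1}(X_{t_{k+1}})$ is a conditional expectation of $\psi(Y^k)$ or $\psi(Y^{k+1})$, given $Z$ and the indicated state. By (C.2) and $w_{k+1}\le2w_k$, each is within $Cw_k$ of $\psi(Z)$ in $L^2$. Hence $\int\Delta^2\,d(P+P')\le Cw_k^2$. The Cauchy–Schwarz inequality, followed by the bound of the squared Hellinger distance by relative entropy, gives

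$$\Big|\int\Delta\,d(P-P')\Big|^2\le2\int\Delta^2\,d(P+P')\int\big(\sqrt{dP}-\sqrt{dP'}\big)^2\le Cw_k^2\,\mathrm{KL}(P\|P').$$

Given $Z$, the vector $X_t$ is Gaussian with mean $m_tZ$ and covariance at least $\sigma_t^2I_D$. So $|s_t(x)|\le\sigma_t^{-2}(|x|+R_0)$, and (F4) applies on $I_k$. With data processing it yields $\mathrm{KL}(P\|P')\le b_+\mathcal E_k(\widehat S)$. Sum over $k$ and take the supremum over $g$. □

### C.2 Empirical score estimation and completion of the proof

Fix $k$. Write the loss (2) as $\mathcal L_S(z)=\|S+\xi'/\sigma_t\|_z^2$, where $\|\cdot\|_z$ is the $L^2$ norm for the weight $t/t_k$ on $I_k$ and the conditional law given $Z=z$. For all $S\in\Phi_k$ and $z\in\mathcal M$,

$$0\le\mathcal L_S(z)\le4D|I_k|\big(V_k^2+\sigma_{t_k}^{-2}\big)\le\Gamma:=C\ell^2.$$

Factoring a difference of squares gives

$$|\mathcal L_S(z)-\mathcal L_{S'}(z)|\le2\sqrt\Gamma\,\|S-S'\|_z\qquad\text{for }S,S'\in\Phi_k. \tag{C.3}$$

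**Lemma C.2 (Covering).** *Under (6), there is a finite set $\mathcal C\subset\Phi_k$ with $\log|\mathcal C|\lesssim_{\log}r_k^{-d}$ such that every $S\in\Phi_k$ has some $S'\in\mathcal C$ with $\sup_{z\in\mathcal M}|\mathcal L_S(z)-\mathcal L_{S'}(z)|\le1/n$.*

**Proposition C.3.** *Under (6), $\mathbb E\,\mathcal E_k(\widehat S_k)\lesssim_{\log}r_k^{-d}/n$.*

*Proof.* Let $\mathcal R(S)=\mathbb E\|S-s\|_Z^2$, so that $\mathcal E_k\le\mathcal R\le2\mathcal E_k$. Fix $\varphi\in\Phi_k$ and put $\Delta_S=\mathcal L_S-\mathcal L_\varphi$. By (1) and (C.3),

$$|\Delta_S|\le\Gamma,\qquad \mathbb E\Delta_S(Z)=\mathcal R(S)-\mathcal R(\varphi),\qquad \mathbb E\Delta_S(Z)^2\le8\Gamma\{\mathcal R(S)+\mathcal R(\varphi)\}.$$

Take $\lambda=1/(16\Gamma)$. The inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ gives

$$\mathbb Ee^{-\lambda\Delta_S(Z)}\le\exp\big(-\tfrac\lambda2\{\mathcal R(S)-3\mathcal R(\varphi)\}\big).$$

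By independence, the random variable

$$\Xi(S)=\tfrac12\{\mathcal R(S)-3\mathcal R(\varphi)\}-\frac1n\sum_i\Delta_S(Z_i)$$

satisfies $\mathbb Ee^{n\lambda\Xi(S)}\le1$. Jensen's inequality then gives $\mathbb E\max_{\mathcal C}\Xi\le\log|\mathcal C|/(n\lambda)$.

Replacing $S$ by its neighbor in $\mathcal C$ changes $\Xi$ by at most $3/(2n)$. Since $\sum_i\Delta_{\widehat S_k}(Z_i)\le0$, we obtain

$$\mathbb E\,\mathcal R(\widehat S_k)\le3\mathcal R(\varphi)+\frac{32\Gamma\log|\mathcal C|+3}n .$$

Take the infimum over $\varphi$, and use (6) and Lemma C.2. □

*Completion of the proof.* We have $m_T\le e^{-b_-T}\le n^{-1/2}$, $w_0\lesssim_{\log}h^{\alpha+\gamma}$ and $w_k\lesssim_{\log}r_k^\gamma$. Since $h\le r_k\le1$ and $n^{-1/2}=h^{\alpha+d/2}$, Proposition C.3 gives

$$w_k\,\mathbb E\big[\mathcal E_k(\widehat S)^{1/2}\big]\lesssim_{\log}n^{-1/2}r_k^{\gamma-d/2}\le n^{-1/2}\big(1+h^{\gamma-d/2}\big)=n^{-1/2}+h^{\alpha+\gamma}.$$

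There are $O(\ell)$ blocks, so Proposition C.1 yields

$$\mathbb E\,d_\gamma(\widehat p,p_*)\lesssim_{\log}n^{-1/2}+n^{-(\alpha+\gamma)/(2\alpha+d)}+\epsilon_M^\gamma. \tag{C.4}$$

Taking $\mathcal M_{\rm out}=\mathcal M$ proves the first statement of Theorem 3.4. □

## D ESTIMATED GEOMETRY

To apply (C.4) to a reconstructed manifold, we only need its field to be admissible. The argument follows the source paper.

**Proposition D.1.** *There is a constant $\epsilon_0\in(0,\rho/8]$ such that the field in (4) is admissible, with uniform constants, whenever $\mathcal M_{\rm out}$ is regular and $\epsilon_M\le\epsilon_0$.*

*Proof.* Fix $y\in\mathcal M$. Apply Lemma A.1 to $\mathcal M_{\rm out}$ and its own normal field, at the point $\mathsf R(y)$. Let $x\in B(\mathsf R(y),c)$ with $c$ small, and write $(z,w)=\Psi^{-1}(x)$. Then $|w|<\rho/2$, so (F2) gives $\mathsf R(x)=\Psi(z,0)$. Hence $P_{N,\mathcal M_{\rm out}}(\mathsf R(x))=\mathsf N(z)\mathsf N(z)^\top$, which is bounded in $C^{\beta-1}$ as a function of $x$. If $\epsilon_0\le c/2$, the ball contains $B(y,c/2)$. Composing with the chart of $\mathcal M$ at $y$ proves the smoothness condition.

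Now let $v\in T_y\mathcal M$ be a unit vector and put $s=\sqrt{\epsilon_0}$. The chart at $y$ provides $y'\in\mathcal M$ with $|y'-y-sv|\le Cs^2$. By (F2),

$$s|Q_N(y)v|\le Cs^2+2\epsilon_M+\big|Q_N(y)\big(\mathsf R(y')-\mathsf R(y)\big)\big|\le Cs^2+2\epsilon_0+\frac{2|y'-y|^2}\rho\le Cs^2 .$$

Thus $|Q_N(y)v|\le C\sqrt{\epsilon_0}\le1/2$ for $\epsilon_0$ small. □

Let $\mathcal M_{\rm out}$ be any regular manifold computed measurably from an independent geometry sample, and condition on that sample. If $\epsilon_M\le\epsilon_0$, then (C.4) applies. Otherwise $d_\gamma(\widehat p,p_*)\le(2R_0)^\gamma\le C\epsilon_M^\gamma$. In both cases,

$$\mathbb E\big[d_\gamma(\widehat p,p_*)\,\big|\,\text{geometry sample}\big]\lesssim_{\log}n^{-1/2}+n^{-(\alpha+\gamma)/(2\alpha+d)}+\epsilon_M^\gamma. \tag{D.1}$$

The manifold $\widehat{\mathcal M}$ in (5) is regular. It is selected from a countable family by measurable conditions, so (D.1) applies to it. Since $\mathcal M\in\mathfrak M_\beta$, the triangle inequality gives

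$$\epsilon_M\le2\,d_H(\widetilde{\mathcal M},\mathcal M)+(\log n_{\rm geo}/n_{\rm geo})^{\beta/d}.$$

By Jensen's inequality and (F5), $\mathbb E\epsilon_M^\gamma\le(\mathbb E\epsilon_M)^\gamma\lesssim_{\log}n^{-\beta\gamma/d}$. Taking expectations in (D.1) proves the second statement of Theorem 3.4. □

## E PROOFS OF TECHNICAL LEMMAS

### E.1 Proof of Lemma A.1

Let the columns of $\mathsf N(0)$ be an orthonormal basis of the range of $Q_N(y)$. On a ball of fixed radius, $Q_N(G(z))\mathsf N(0)$ is within $1/2$ of $\mathsf N(0)$ in operator norm. Gram–Schmidt orthonormalization of its columns gives $\mathsf N(z)$, with the stated $C^{\beta-1}$ bound.

Let $x=\nabla\Psi(0)(z,w)=\nabla G(0)z+\mathsf N(0)w$. By admissibility,

$$|x|\ge|(I-Q_N(y))x|=|(I-Q_N(y))\nabla G(0)z|\ge\tfrac12|\nabla G(0)z|\ge\tfrac{c_0}2|z|.$$

It follows that $|w|\le|x|+C|z|\le C|x|$, so $\|\nabla\Psi(0)^{-1}\|\le C$. After changing the sign of one column of $\mathsf N$ if necessary, $\det\nabla\Psi(0)\ge c$. For $u=(z,w)$,

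$$\nabla\Psi(u)-\nabla\Psi(0)=\big[\,\nabla G(z)-\nabla G(0)+\nabla\mathsf N(z)w,\ \ \mathsf N(z)-\mathsf N(0)\,\big]=O(|u|).$$

Hence (F1) applies, and the determinant stays bounded below, on a ball of fixed radius. The $C^{\beta-1}$ bound on the inverse follows by repeatedly differentiating $\nabla\Psi^{-1}=(\nabla\Psi)^{-1}\circ\Psi^{-1}$. □

### E.2 Proof of Lemma B.1

By Assumption 3.2, the Taylor series of $b$ at $t^\circ$ converges on the complex disc of radius $1/(2A_b)$. Its sum is bounded by $2C_b$ and equals $b$ at the nonnegative real points. Thus $m_t=m_{t^\circ}\exp(-\int_{t^\circ}^tb)$ is holomorphic on this disc, and

$$|m_t-m_{t^\circ}|+|m_t^2-m_{t^\circ}^2|\le C|t-t^\circ|.$$

Since $\sigma_{t^\circ}^2\ge c\theta$, a small $c_1$ gives $|(1-m_t^2)/\sigma_{t^\circ}^2-1|\le1/2$ for $|t-t^\circ|<c_1\theta$. The principal square root of $1-m_t^2$ then extends $\sigma_t$. □

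### E.3 Proof of Lemma C.2

This is the usual parameter-counting argument (Schmidt-Hieber, 2020, Lemma 5), with the size of the input kept explicit. Drop the index $k$, assume $W\ge D+1$ and $B\ge1$, and put $A=(W+1)B$ and $\nu=1+|x|+t$.

Consider two networks of equal depth whose parameters differ by at most $\zeta$. Their values at layer $i$ are at most $A^i\nu$ in the maximum norm. The differences $e_i$ between these values satisfy $e_i\le Ae_{i-1}+\zeta A^i\nu$. So the outputs differ by at most $\zeta LA^L\nu$.

Choose $\zeta=n^{-2}/(LA^L)$. Since $\mathbb E[|X_t|^2\mid Z=z]\le C$ and $t\le C\ell$, inequality (C.3) shows that the two losses differ by at most $1/n$ whenever both networks lie in $\Phi_k$.

Partition $\Phi_k$ according to the depth, the positions of the nonzero parameters, and the interval of length $\zeta$ that contains each of them. Let $\mathcal C$ contain one network from each nonempty part. Then

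$$|\mathcal C|\le L\big\{1+L(W+1)^2(2B/\zeta+1)\big\}^R,$$

and (6) gives $\log|\mathcal C|\lesssim_{\log}r_k^{-d}$. □
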